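\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\er}{\operatorname{er}}
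\newcommand{\cl}{\operatorname{cl}}

\title{The Fundamental Theorem of Multiclass Learning\\ for Borel Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite DS dimension characterizes multiclass PAC learnability when a learner may be an arbitrary function. For uncountable label spaces, the learner is supplied by the axiom of choice and comes with no measurability guarantee. We determine exactly what Borel learners can achieve on Borel-parameterized classes with Polish instance and label spaces. There is one obstruction besides the finite pseudo-cubes that define the DS dimension: a compact configuration that we call a perfect pseudo-cube. Let $D$ be the supremum of the dimensions of the pseudo-cubes of either kind. A class is PAC learnable by a Borel learner, in the realizable or the agnostic setting, if and only if $D<\infty$. For nondegenerate classes the realizable sample complexity is $\Theta((D+\log(1/\delta))/\varepsilon)$. We then classify the universal learning rates of Borel learners as exponential, linear, or arbitrarily slow, with a tree characterization of each case. For Borel learners, this solves the problem of uncountable label spaces posed by Hanneke, Moran, and Zhang. Both characterizations are theorems of ZFC. Under the continuum hypothesis, we also show that universally measurable learners are strictly stronger than Borel learners.
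\end{abstract}

\section{Introduction}

The fundamental theorem of statistical learning reduces binary PAC learnability to the finiteness of the VC dimension \cite{VC,BEHW}. Its multiclass counterpart, due to Brukhim, Carmon, Dinur, Moran, and Yehudayoff, uses the DS dimension of Daniely and Shalev-Shwartz \cite{BCDMY,DS}. Pabbaraju, building on work of Hanneke, Meng, Moran, and Shaeiri, recently obtained the optimal sample complexity \cite{Pabbaraju,HMMS}. These multiclass results allow any set of labels. Their learners orient a one-inclusion hypergraph \cite{HLW}, and an infinite hypergraph is oriented by a compactness argument. That argument says nothing about how the prediction depends on the data. Yet on an uncountable domain, some measurability is needed even to define the expected error.

For two labels the measurability question has been studied closely. Krapp and Wirth identify the hypotheses used in the classical proof \cite{KW}, and consistent learners can fail when such hypotheses are dropped \cite{BEHW,Pestov,CFR}. Gupta shows that a Borel parameterization of the class makes the symmetrization event analytic, hence null-measurable, and asks for the right multiclass analogue \cite{Gupta}. For countably many labels, measurable learners are constructed in \cite{HMZ}; see also \cite{HMPSW}. Hanneke, Moran, and Zhang extend the universal-rate trichotomy of \cite{BHMHY} to that setting. They leave uncountable label spaces open and name the measurability of the learner as the main difficulty \cite[Section 1.3]{HMZ}.

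This paper settles the multiclass PAC question and the universal-rate question for Borel learners. Regularity of a bad event cannot suffice here, because multiclass learning does not go through uniform convergence. One has to decide when a measurable learner exists. The answer turns out to depend only on the restrictions of the class to finite sets of instances.

The mechanism has two parts. A dichotomy shows that a class with no perfect pseudo-cube of dimension $p+1$ has the following property: among any $p+1$ realizable examples, one label lies in a countable Borel list computed from the rest. A sample of any length then contains at most $p$ examples that confine all its labels to a countable set. These examples can be chosen so that the choice survives hiding any other label. What remains is a Borel family of countable hypergraphs, on which compactness can be carried out in a Borel way. If the DS dimension is $d$, the argument runs
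\begin{align*}
\text{no perfect $(p+1)$-pseudo-cube}
&\Longrightarrow \text{countable Borel lists}\\
&\Longrightarrow \text{a stable generating set of size at most $p$}\\
&\Longrightarrow \text{a Borel rule with at most $d+p$ leave-one-out errors}.
\end{align*}

Several ingredients are known. The dichotomy is an instance of the $\mathbb G_0$ dichotomy of Kechris, Solecki, and Todor\v cevi\'c, in the form for sequences of graphs developed by Miller \cite{KST,Miller}; see also \cite[Theorem 2.8]{Grebik}. The finite combinatorics is Pabbaraju's density theorem. Reducing the label space by lists is an idea of \cite{BCDMY}, and our stability requirement is modeled on stable compression \cite{BHMZ}. The statistical conversions follow \cite{ACSZ,DMY,BHMHY}. What is new is the identification of the obstruction and the construction of optimal Borel learners whenever it is absent.

The results are the following.
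\begin{enumerate}[label=(\arabic*)]
\item Every Borel-parameterized class $\C$ has a Borel learner with at most $\DS(\C)+\PD(\C)$ leave-one-out errors, where $\PD$ is the dimension defined by perfect pseudo-cubes (Theorem~\ref{thm:bridge}).
\item Borel PAC learnability, realizable or agnostic, is equivalent to the finiteness of both dimensions. Their maximum determines the realizable sample complexity up to universal constants (Theorem~\ref{thm:pac}).
\item The optimal universal rate of Borel learners is $e^{-n}$, $1/n$, or arbitrarily slow, and each case has a tree characterization (Theorem~\ref{thm:rates}).
\item The dimension $\PD$ is not bounded in terms of $\DS$. Under the continuum hypothesis, the witness separates Borel from universally measurable learners (Theorem~\ref{thm:separation}).
\item The dimension $\PD$ is controlled under countable unions and patching, and is at most the number of parameters for o-minimal families (Proposition~\ref{prop:closure}).
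\end{enumerate}

The scope has two limits. Learners may be improper, which is unavoidable in multiclass learning \cite{DS}. Also, the characterizations extend to learners measurable for the $\sigma$-algebra generated by the analytic sets, but we do not characterize PAC learning by arbitrary universally measurable learners.

\section{Setting and regularity notions}

Let $\X$ and $\Y$ be nonempty Polish spaces and put $\Z=\X\times\Y$. Throughout, $\C\subseteq\Y^\X$ is a nonempty \emph{Borel-parameterized} class. This means that $\C=\{e(\theta,\cdot):\theta\in\Theta\}$ for a standard Borel space $\Theta$ and a Borel map $e:\Theta\times\X\to\Y$.

A sample $u\in\Z^n$ consists of examples $u_i=(x_i,y_i)$, and $u_{-i}$ is the sample without its $i$th example. The set $R_n$ of \emph{realizable} samples, those labeled by a member of $\C$, is analytic. For a Borel probability measure $P$ on $\Z$, write $\er_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ \emph{realizable} if $\inf_{h\in\C}\er_P(h)=0$. In that case $P^n(R_n)=1$, because $P^n(R_n)\ge(1-\er_P(h))^n$ for every $h\in\C$. The class is \emph{nondegenerate} if two of its members agree at one point and disagree at another.

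A \emph{Borel learner} is a sequence of Borel maps $A:\Z^n\times\X\to\Y$, $n\ge0$. We write $A(S)$ for the classifier $A(S,\cdot)$. The learner is \emph{symmetric} if it ignores the order of $S$. Its \emph{leave-one-out errors} on $u$ are the indices $i$ with $A(u_{-i},x_i)\ne y_i$. If a symmetric learner has at most $M$ such errors on $P^{n+1}$-almost every sample, exchangeability gives
\begin{equation}\label{eq:loo}
\E_{S\sim P^n}\er_P(A(S))\le \frac{M}{n+1}.
\end{equation}
Plurality votes break ties in favor of the earliest voter, so they preserve Borel measurability.

Write $u\sim_i v$ if $u,v\in\Z^n$ differ in the label $y_i$ and nowhere else. A set is \emph{$i$-independent} if it contains no such pair.

\begin{definition}[Pseudo-cubes]\label{def:cube}
Let $n\ge1$, and let $Q\subseteq\Z^n$ be a nonempty set of samples with a common instance tuple $(x_1,\ldots,x_n)$.
\begin{enumerate}[label=(\roman*)]
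\item $Q$ is a \emph{finite pseudo-cube} if it is finite and, for all $u\in Q$ and $i\in[n]$, some $v\in Q$ satisfies $u\sim_i v$.
\item $Q$ is a \emph{perfect pseudo-cube} if it is the range of a continuous map $\varphi:2^\N\to\Z^n$ such that, for every $i\in[n]$, every binary word has an extension $w$ with
\[
\varphi(w0z)\sim_i\varphi(w1z)\qquad\text{for all }z\in2^\N.
\]
\end{enumerate}
In both cases $n$ is the \emph{dimension} of $Q$. A subset of $\Z^n$ is \emph{cube-free} if it contains no pseudo-cube of either kind.
\end{definition}

For example, a product of $n$ Cantor sets of labels is a perfect pseudo-cube, by interleaving digits. Section~\ref{sec:separation} gives much sparser examples. Projecting a pseudo-cube onto a nonempty set of positions yields a pseudo-cube of the same kind.

\begin{definition}[The two dimensions]
A sample is \emph{functional} if it gives no instance two different labels. A \emph{sample family} $\V=(V_n)_{n\ge0}$ is a sequence of analytic sets $V_n\subseteq\Z^n$ of functional samples, closed under permuting and deleting examples. Let $\DS(\V)$ be the supremum of the $n$ for which $V_n$ contains a finite pseudo-cube. Define the \emph{perfect dimension} $\PD(\V)$ in the same way with perfect pseudo-cubes. An empty supremum is $0$. We write $\DS(\C)$ and $\PD(\C)$ for the dimensions of the family $(R_n)$.
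\end{definition}

Thus $\DS(\C)$ is the usual DS dimension.

We use the following three results. A property $\Phi$ of subsets of a Polish space is \emph{$\Pi^1_1$ on $\Sigma^1_1$} if $\{s:\Phi(U_s)\}$ is coanalytic whenever $U$ is an analytic subset of a product of Polish spaces.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{First reflection} \cite[35.10]{Kechris}. If $\Phi$ is $\Pi^1_1$ on $\Sigma^1_1$, every analytic set with property $\Phi$ lies in a Borel set with property $\Phi$.
\item\label{F2} \emph{Luzin--Novikov and Luzin--Suslin} \cite[18.10, 15.2]{Kechris}. The domain of a countable-to-one Borel map between standard Borel spaces splits into countably many Borel pieces on which the map is injective. An injective Borel map has Borel image and Borel inverse.
\item\label{F3} \emph{Density} \cite[Theorem 1]{Pabbaraju}. Let $F\subseteq\Y^n$ be finite, of DS dimension at most $d$. An \emph{$i$-line} of $F$ is a class of the relation of agreement outside coordinate $i$. Then $\sum_\ell(|\ell|-1)\le d|F|$, where the sum runs over the lines in all $n$ directions.
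\end{enumerate}

\begin{definition}[Thin sets]
A \emph{Borel graph} in $\Z^n$ is a set
\[
\Gamma_{i,f}=\{u: y_i=f(u_{-i},x_i)\},
\]
where $i\in[n]$ and $f:\Z^{n-1}\times\X\to\Y$ is Borel. A set is \emph{thin} if countably many Borel graphs cover it. The direction $i$ may vary among these graphs.
\end{definition}

The property of being $i$-independent is $\Pi^1_1$ on $\Sigma^1_1$. By \ref{F1} and \ref{F2}, every analytic $i$-independent set therefore lies in one Borel graph $\Gamma_{i,f}$.

All our lower bounds rest on the next lemma.

\begin{lemma}[Guessing on a pseudo-cube]\label{lem:guess}
Let $Q\subseteq\Z^n$ be a pseudo-cube.
\begin{enumerate}[label=(\alph*)]
\item Suppose $Q$ is perfect, with parameterization $\varphi$. If $N$ is $i$-independent and $\varphi^{-1}(N)$ has the Baire property, then $\varphi^{-1}(N)$ is meager. In particular, $Q$ is not thin.
\item For either kind of $Q$, let $\Gamma$ be a random Borel graph with finitely many possible values. Then some $u\in Q$ satisfies $\Pr[u\in\Gamma]\le1/2$.
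\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a nonmeager preimage would be comeager in some cylinder. Extend the word defining this cylinder to a word $w$ as in Definition~\ref{def:cube}. For comeager many $z$, both $\varphi(w0z)$ and $\varphi(w1z)$ then lie in $N$, which contradicts independence. The last assertion follows from the Baire category theorem.

For (b), a perfect $Q$ has a point outside all possible values of $\Gamma$, by (a). If $Q$ is finite, each of its lines has at least two points. Every Borel graph thus contains at most half of $Q$, and we average over $u\in Q$.
\end{proof}

\section{The bridge from analytic samples to Borel learners}

We first show that perfect pseudo-cubes are the only obstruction to thinness. We include a proof, in the style of \cite{Miller,Bernshteyn}, because we need both the common instance tuple and a uniformity statement.

Let $I$ be a nonempty countable set of colors. Fix words $w_k\in2^k$ and colors $i_k\in I$, $k\ge0$, such that for every word $w$ and every $i\in I$, some $w_k$ with $i_k=i$ extends $w$. Define edge-colored trees $T_k$ on the vertex sets $2^k$ as follows. The tree $T_0$ is a single vertex. The tree $T_{k+1}$ consists of the two copies of $T_k$ obtained by appending $0$ and $1$, joined by the edge $\{w_k0,w_k1\}$ of color $i_k$.

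\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\Omega$ be Polish, let $g:\Omega\to\Z^n$ be continuous, and put $V=g(\Omega)$. Then $V$ is thin or contains a perfect pseudo-cube, but not both. In the second case the parameterization can be taken of the form $g\circ\psi$, with $\psi:2^\N\to\Omega$ continuous.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:guess} shows that the alternatives are exclusive. Suppose $V$ is not thin, and take $I=[n]$. Call a Borel set $F$ of maps $2^k\to\Omega$ \emph{large} if, for every thin Borel set $N$, there is $f\in F$ such that $g\circ f$ takes no value in $N$. The set of all maps $2^0\to\Omega$ is large. If a countable union of Borel sets is large, then so is one of them, since thin sets are closed under countable unions.

For a large $F$ at level $k$, let $F^+$ be the Borel set of maps $f:2^{k+1}\to\Omega$ such that
\[
f(\cdot\,0)\in F,\qquad f(\cdot\,1)\in F,\qquad g(f(w_k0))\sim_{i_k}g(f(w_k1)).
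\]
We claim that $F^+$ is large. Given a thin Borel set $N$, consider the analytic set
\[
U=\{g(f(w_k)): f\in F,\ g\circ f\text{ avoids }N\}.
\]
If $U$ were $i_k$-independent, it would lie in a Borel graph $\Gamma$. No $g\circ f$ with $f\in F$ could then avoid $N\cup\Gamma$, contrary to largeness. So $U$ contains two $\sim_{i_k}$-related points. The corresponding members of $F$ combine into a member of $F^+$ whose image under $g$ avoids $N$.

Fix complete metrics on $\Omega$ and $\Y$. By splitting into countably many Borel pieces at each step, we obtain large sets $F_k$ with $F_{k+1}\subseteq F_k^+$, and numbers $\eta_k>0$, such that:
\begin{itemize}
\item for each $a\in2^k$, the set $U_a=\{f(a):f\in F_k\}$ has diameter at most $2^{-k}$;
\item for each $f\in F_{k+1}$, the $i_k$th labels of $g(f(w_k0))$ and $g(f(w_k1))$ are at distance at least $\eta_k$.
\end{itemize}
The sets $U_{z|k}$ decrease along each $z\in2^\N$, so their closures meet in a single point $\psi(z)$. The map $\psi$ is continuous. Choose $f_m\in F_m$ for every $m$; then $f_m(z|m)\to\psi(z)$ for every $z$.

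For $m>k$, the values of $g\circ f_m$ at $(w_k0z)|m$ and $(w_k1z)|m$ agree except in the $i_k$th label, where their distance is at least $\eta_k$. This is a closed condition, so $g\psi(w_k0z)\sim_{i_k}g\psi(w_k1z)$. Finally, $T_m$ is connected, so all values of $g\circ f_m$ have the same instance tuple. Passing to the limit gives the same conclusion for $g\circ\psi$.
\end{proof}

\begin{corollary}[Uniformity]\label{cor:uniform}
The property of being cube-free is $\Pi^1_1$ on $\Sigma^1_1$.
\end{corollary}

\begin{proof}
Write a nonempty analytic set $U\subseteq W\times\Z^n$ as the range of a continuous map $(\pi,g)$ on $\N^\N$. The set of $s$ for which $U_s$ contains a finite pseudo-cube is analytic, since this asserts the existence of finitely many points of $U_s$ in a Borel configuration.

Apply Theorem~\ref{thm:dichotomy} with $\Omega=\pi^{-1}(s)$. It shows that $U_s$ contains a perfect pseudo-cube if and only if there is $\psi$ in the Polish space $C(2^\N,\N^\N)$ such that $\pi\circ\psi\equiv s$ and $g\circ\psi$ is a parameterization as in Definition~\ref{def:cube}. This condition on $(s,\psi)$ is Borel. Indeed, for fixed $w$ and $i$, compactness of $2^\N$ makes the displayed requirement in that definition the intersection of a closed and an open condition.
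\end{proof}

A \emph{$d$-orientation} of a set $E\subseteq\Z^n$ assigns to each $u\in E$ a set $O(u)\subseteq[n]$ of size at most $d$, so that $i\in O(u)\cup O(v)$ whenever $u\sim_i v$. One should read $O(u)$ as the positions at which a mistake is allowed. The next lemma is the standard consequence of \ref{F3}.

\begin{lemma}[Finite orientations]\label{lem:finite}
If $\DS(\V)\le d$, then every finite $F\subseteq V_n$ has a $d$-orientation.
\end{lemma}

\begin{proof}
We may assume that $F$ has a single instance tuple. Form a network with an arc of capacity $|\ell|-1$ from the source to each line $\ell$, an arc of capacity $1$ from each line to each of its points, and an arc of capacity $d$ from each point to the sink. A cut whose set of points on the source side is $U$ has capacity at least
\[
d|U|+\sum_\ell(|\ell|-1)-\sum_\ell(|\ell\cap U|-1)_+\ \ge\ \sum_\ell(|\ell|-1),
\]
by \ref{F3} applied to $U$. An integral maximum flow therefore selects all but one point of each line, and selects each point at most $d$ times. Put $i$ in $O(u)$ when $u$ is selected by its $i$-line.
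\end{proof}

\begin{theorem}[Borel leave-one-out theorem]\label{thm:bridge}
Let $\V$ be a sample family with $\DS(\V)\le d<\infty$ and $\PD(\V)\le p<\infty$. There is a symmetric Borel learner with at most $d+p$ leave-one-out errors on every sample in $\V$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dichotomy}, $V_{p+1}$ is thin. Let $\F$ be a countable set of Borel functions $\Z^p\times\X\to\Y$ whose graphs, in the various directions, cover it. Fix $n$. We first construct Borel functions $f_{n,1},\ldots,f_{n,n}$ such that
\begin{equation}\label{eq:positional}
|\{i: f_{n,i}(u_{-i},x_i)\ne y_i\}|\le d+p\qquad\text{for all }u\in V_n.
\end{equation}

\emph{Step 1: a stable generating set.} For $x\in\X^n$ and a set $B\subseteq\Z$, let $\cl_x(B)$ be the least superset of $B$ closed under the operations
\[
(z_1,\ldots,z_p)\longmapsto\bigl(x_j,f(z_1,\ldots,z_p,x_j)\bigr),\qquad j\in[n],\ f\in\F.
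\]
For $p=0$ these operations are constants. The operator $\cl_x$ is monotone and idempotent.

Let $u\in\Z^n$ have instance tuple $x$, and let $J,L\subseteq[n]$. Say that $J$ \emph{generates} $L$ if $u_l\in\cl_x(\{u_j:j\in J\})$ for all $l\in L$. The elements of this closure are the values of countably many finite expressions, each of which is a Borel function of $(x,y_J)$. Hence generation is a Borel condition on $(x,y_{J\cup L})$. Moreover, the map $\pi_J(u)=(x,y_J)$ is countable-to-one on the Borel set
\[
G_J=\{u\in\Z^n:J\text{ generates }[n]\}.
\]

Order the subsets of $[n]$ linearly, with smaller sets first. Let $J(u)$ be the first set that generates $[n]$. If $u\in V_n$, then $|J(u)|\le p$. Otherwise, any $p+1$ of its examples would form a sample in $V_{p+1}$. One of them would lie in the closure of the others and could be removed.

Let $J_i(u)$ be the first subset of $[n]\setminus\{i\}$ that generates $[n]\setminus\{i\}$. This is a Borel function of $(u_{-i},x_i)$. We claim that
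\begin{equation}\label{eq:stable}
i\notin J(u)\quad\Longrightarrow\quad J_i(u)=J(u).
\end{equation}
Indeed, $J(u)$ is then a candidate for $J_i(u)$, so $J_i(u)$ comes no later than $J(u)$. Conversely, $J_i(u)$ generates $J(u)$ and therefore generates $[n]$, so it comes no earlier.

\emph{Step 2: Borel orientations of the fibers.} Consider the property that every finite subset of a given set has a $d$-orientation. It is $\Pi^1_1$ on $\Sigma^1_1$, because it requires all finite tuples from the set to satisfy a Borel condition. By Lemma~\ref{lem:finite} and \ref{F1}, some Borel set $E\supseteq V_n$ has this property.

Fix $J$. By \ref{F2}, the fiber of $\pi_J$ over $b$ in $E\cap G_J$ is enumerated without repetition by those of $\rho_0(b),\rho_1(b),\ldots$ that are defined, where each $\rho_k$ is a Borel function with Borel domain. Define $O_J(\rho_k(b))$ by recursion on $k$. Take the first value for which the choices made so far extend, for every $m\ge k$, to a $d$-orientation of $\{\rho_j(b):j\le m\}$. Such a value exists: for each $m$ some value works, there are finitely many values, and a value that works for $m$ works for all smaller $m$.

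Each choice is determined by countably many Borel conditions. Thus $O_J$ is Borel on $E\cap G_J$, and it is a $d$-orientation of every fiber. For $i\notin J$, two $\sim_i$-related samples lie in the same fiber. The Borel set
\[
\{u\in E\cap G_J:i\notin O_J(u)\}
\]
is therefore $i$-independent, and lies in the graph of a Borel function $f_i^J$.

\emph{Step 3: prediction.} Define
\[
f_{n,i}(u_{-i},x_i)=f_i^{J_i(u)}(u_{-i},x_i).
\]
Let $u\in V_n$ and $J=J(u)$. By \eqref{eq:stable}, this prediction is correct for every $i\notin J\cup O_J(u)$. This proves \eqref{eq:positional}.

It remains to make the rule symmetric. Fix a Borel linear order on $\X$. On a nonfunctional training sample $S$, output a fixed label. If $S$ is functional and contains the test instance $x$, output its label. Otherwise remove repetitions from $S$, sort the remaining instances together with $x$, and apply $f_{m,j}$, where $m$ is the number of sorted instances and $j$ is the position of $x$. On $u\in V_n$, a leave-one-out error can occur only at an instance that appears once. Each such error is counted by \eqref{eq:positional} for the sorted sample without repetitions, which belongs to $\V$.
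\end{proof}

\begin{remark}[Relation to the binary bridge]
In \cite{Gupta}, eliminating the parameter produces an analytic event, and universal measurability completes the argument. Here it produces the analytic sets $R_n$. Reflection replaces them by Borel sets with the same relevant combinatorics, so analyticity has no cost. The additional $p$ errors pay for the passage from uncountable hypergraphs to countable ones.
\end{remark}

\section{A strict separation from null-measurable learning}\label{sec:separation}

The trees $T_k$ give a class for which only the perfect dimension is large. The same class shows that the regularity required of the learner affects what can be learned.

A \emph{medial limit} is a finitely additive probability $\lambda$ on all subsets of $\N$ that vanishes on finite sets and is universally measurable as a function on $2^\N$. By a theorem of Christensen and Mokobodzki, the continuum hypothesis implies that one exists \cite{Meyer,Larson}.

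\begin{theorem}[Strict separation]\label{thm:separation}
There is a class $\C=\{h_z:z\in2^\N\}$ on $\X=\N$, with a compact metrizable label space and a continuous evaluation map, such that:
\begin{enumerate}[label=(\alph*)]
\item $\DS(\C)=1$ and $\PD(\C)=\infty$;
\item for every Borel learner there is a target in $\C$ on which it misclassifies every unseen instance, whatever the training sample;
\item if a medial limit exists, some universally measurable learner has expected error at most $2/(n+1)$ under every realizable distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the trees $T_m$ with color set $\N$. Let $c_m(a,x)$ be the component of the vertex $a$ after the edges of color $x$ are removed from $T_m$. Put
\[
\Y=\prod_{m\ge0}\mathcal P(2^m),\qquad h_z(x)=\bigl(c_m(z|m,x)\bigr)_{m\ge0}.
\]
Truncation $T_{m+1}\to T_m$ collapses one edge and preserves the colors of the others. Hence two labels $h_z(x)$ and $h_{z'}(x)$ that agree at level $m$ agree at all lower levels.

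The functions $h_{w_k0z}$ and $h_{w_k1z}$ differ exactly at $i_k$. Thus, on any finite tuple of distinct instances, $z\mapsto h_z$ parameterizes a perfect pseudo-cube, and $\PD(\C)=\infty$. Fix a Borel learner, a tuple of training instances, and an unseen test instance. By Lemma~\ref{lem:guess}(a), the prediction is correct only for a meager set of $z$. There are countably many choices of instances, so (b) follows.

Next consider the finite class of level-$m$ labels, and choose a root of $T_m$. The \emph{level-$m$ rule} takes the vertex nearest the root that is consistent with the training sample, and predicts the label of that vertex. Suppose the true vertex is $a$. The consistent vertices form the component of $a$ after all training colors are removed. The chosen vertex therefore lies on the path from $a$ to the root. In the leave-one-out experiment, the rule can err only at the first sample color met along that path, and only if this color occurs once in the sample. It thus makes at most one error, and makes none if $a$ is the root.

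A finite pseudo-cube of dimension two in $\C$ would give one at level $m$, for all large $m$. Root $T_m$ at a vertex realizing one of its members. The level-$m$ rule then averages fewer than one error on this pseudo-cube. But each of its two labels is guessed incorrectly on at least half of its members, a contradiction. Since $\C$ has more than one member, this proves (a).

For (c), fix a root in each $T_m$. Let $b_m$ be the vertex selected from $S$ by the level-$m$ rule, taking the root if no vertex is consistent. Put $\widehat y_m(S,x)=h_{b_m00\cdots}(x)$, which is a Borel function of $(S,x)$. Define the $l$th coordinate of $A(S,x)$ to be the value $c$ for which
\[
\lambda\{m:\widehat y_m(S,x)(l)=c\}>1/2,
\]
and to be $\varnothing$ if there is no such value. This learner is symmetric and universally measurable.

On a realizable sample, let $E_i$ be the set of levels whose rule makes a leave-one-out error at position $i$. These sets are disjoint, so at most two have $\lambda(E_i)\ge1/2$. At any other position, $\widehat y_m$ has the correct $l$th coordinate for all $m\ge l$ outside $E_i$, so $A$ is correct. Now apply \eqref{eq:loo}.
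\end{proof}

\section{Closure under concept-class constructors}

By Theorem~\ref{thm:dichotomy}, $\PD(\C)\le k$ holds exactly when $R_{k+1}$ is thin. This makes the perfect dimension easy to bound. Part (c) below covers the patching and interpolation operations of \cite{Gupta}.

\begin{proposition}[Bounds on the perfect dimension]\label{prop:closure}
The following hold for Borel-parameterized classes.
\begin{enumerate}[label=(\alph*)]
\item If $\{h(x):h\in\C\}$ is countable for every $x$, then $\PD(\C)=0$.
\item $\PD(\bigcup_{j\in\N}\C_j)=\sup_j\PD(\C_j)$.
\item Suppose that for every $h\in\C$ there are $h_1\in\C_1$ and $h_2\in\C_2$ with $h(x)\in\{h_1(x),h_2(x)\}$ for all $x$. Then $\PD(\C)\le\PD(\C_1)+\PD(\C_2)$.
\item If $\Theta\subseteq\R^k$ and $e:\Theta\times\R^a\to\R^b$ is definable in an o-minimal expansion of the real field, then $\PD(\C)\le k$.
\end{enumerate}
\end{proposition}

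\begin{proof}
A perfect pseudo-cube is not thin, so it is uncountable. This gives (a). Part (b) holds because a countable union of thin sets is thin.

For (c), suppose both $p_j=\PD(\C_j)$ are finite. A $\C$-realizable sample of size $p_1+p_2+1$ contains a $\C_j$-realizable subsample of size $p_j+1$ for some $j$. There are finitely many choices of positions, and the preimage of a thin set under a coordinate projection is thin.

For (d), pass to a countable language in which $e$ is definable without parameters. Definable closure in an o-minimal structure is a pregeometry \cite{PS}, and $\theta$ has rank at most $k$ over the instance tuple $x$. The rank of $(y_1,\ldots,y_i)$ over $x$ can therefore increase at most $k$ times as $i$ grows. In any realizable sample of size $k+1$, some $y_i$ is consequently a definable function of $x$ and the earlier labels. There are countably many such functions, and they are Borel by cell decomposition \cite{vdD}.
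\end{proof}

\section{Consequence for PAC learning}

Let $m_\C(\varepsilon,\delta)$ be the least $n$ for which some Borel learner satisfies $\er_P(A(S))\le\varepsilon$ with probability at least $1-\delta$ over $S\sim P^n$, for every realizable $P$. The class is \emph{Borel PAC learnable} if this number is finite for all $\varepsilon,\delta\in(0,1)$. For \emph{agnostic} learnability, $P$ is arbitrary and the required bound is $\inf_{h\in\C}\er_P(h)+\varepsilon$.

\begin{theorem}[Fundamental theorem for Borel learners]\label{thm:pac}
Let $\C$ be Borel-parameterized and put $D=\max\{\DS(\C),\PD(\C)\}$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $D<\infty$;
\item $\C$ is Borel PAC learnable;
\item $\C$ is agnostically Borel PAC learnable.
\end{enumerate}
If these hold and $\C$ is nondegenerate, then for $\varepsilon,\delta\le1/8$,
\[
m_\C(\varepsilon,\delta)=\Theta\!\left(\frac{D+\log(1/\delta)}{\varepsilon}\right).
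\]
With $n\ge2$ examples, a Borel agnostic learner attains excess error $O\bigl(\sqrt{(D\log^2n+\log(2/\delta))/n}\bigr)$ with probability at least $1-\delta$. All implicit constants are universal.
\end{theorem}

\begin{proof}
Suppose $D<\infty$. Let $A$ be the learner of Theorem~\ref{thm:bridge}, whose leave-one-out bound is at most $M=2D$.

\emph{Realizable upper bound.} We use \cite[Theorem 2.1]{ACSZ}. It applies to a symmetric learner with at most $M$ leave-one-out errors on all realizable samples, and to a distribution labeled by a member of $\C$. For $n$ divisible by four, it states that with probability at least $1-\delta$, the classifiers trained on the prefixes of lengths $n/4,\ldots,n-1$ have average error $O((M+\log(2/\delta))/n)$. Their plurality vote is a Borel learner with at most twice this error. A general realizable $P$ is a total-variation limit of distributions labeled by members of $\C$, so the bound extends to it.

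\emph{Agnostic upper bound.} We follow the compression argument of \cite{DMY}. Put $k=3M$ and $r=\lceil18\log(2n)\rceil$. A \emph{candidate} is a plurality vote of $r$ classifiers $A(S_j)$, where each $S_j$ is a sequence of $k$ examples from $S$. Output the first candidate of least empirical error. This is a search over $n^{kr}$ index patterns, so it is Borel.

Let $S'$ be a nonempty realizable subsample of $S$. By \eqref{eq:loo}, under every distribution on $S'$, training $A$ on $k$ examples gives expected error at most $1/3$. The finite minimax theorem gives a distribution on training sequences from $S'$ that misclassifies each example of $S'$ with probability at most $1/3$. A vote of $r$ independent draws errs on a given example with probability at most $e^{-r/18}\le1/(2n)$. Some candidate is therefore correct on all of $S'$. It follows that the empirical error of the output is at most that of every $h\in\C$.

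For a fixed index pattern, the candidate is a Borel function of at most $kr$ examples and is independent of the others. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$, the true and empirical errors of every candidate differ by $O(\sqrt{(kr\log n+\log(2/\delta))/n})$. Applying Hoeffding's inequality to one nearly optimal $h\in\C$ completes the bound.

\emph{Lower bound.} Let $Q\subseteq R_t$ be a pseudo-cube of either kind, with $t\ge2$, and let $n\le(t-1)/(16\varepsilon)$. Give position $1$ mass $1-8\varepsilon$ and each other position mass $8\varepsilon/(t-1)$. Every $u\in Q$ then defines a realizable distribution: draw a position and return the example of $u$ at that position.

Fix any Borel learner. Each position $i\ge2$ is missed by $n$ draws with probability at least $1/2$. Choose $i\ge2$ uniformly, and choose the training positions conditionally on missing $i$. The prediction at $x_i$ defines a random Borel graph. Lemma~\ref{lem:guess}(b) supplies $u\in Q$ for which the misclassified positions among $2,\ldots,t$ have expected mass at least $2\varepsilon$. This mass never exceeds $8\varepsilon$, so it exceeds $\varepsilon$ with probability at least $1/7>\delta$. Hence $m_\C(\varepsilon,\delta)>(t-1)/(16\varepsilon)$. In particular (b) implies (a), and (c) clearly implies (b).

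Finally, take two concepts that agree at $x$ and differ at $x'$, and give these points masses $1-2\varepsilon$ and $2\varepsilon$. For one of the two targets, the failure probability is at least $\frac12(1-2\varepsilon)^n\ge\frac12e^{-4\varepsilon n}$. Thus $m_\C(\varepsilon,\delta)\ge\log(1/(2\delta))/(4\varepsilon)$. The two lower bounds together give the stated order.
\end{proof}

For the classes in Proposition~\ref{prop:closure}(a) and (d), finite DS dimension alone is therefore equivalent to Borel learnability.

\section{Consequence for universal rates}

We use the definitions of \cite{BHMHY}, restricted to Borel learners. The class is \emph{learnable at rate $R$} if one learner satisfies $\E\er_P(A(S))\le CR(cn)$ for all realizable $P$ and all $n\ge1$, where $S\sim P^n$ and $C,c>0$ may depend on $P$. It is \emph{not learnable faster than $R$} if, for every learner, the reverse inequality holds infinitely often for some realizable $P$ and some $C,c>0$. The rate $R$ is \emph{optimal} when both statements hold. The class \emph{requires arbitrarily slow rates} if it is not learnable faster than any $R(n)\to0$.

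Fix a sequence $\mathbf t=(t_1,t_2,\ldots)$, either $t_k=1$ for all $k$ or $t_k=k$ for all $k$. Put
\[
W_k=\Z^{t_1}\times\cdots\times\Z^{t_k},\qquad W=\bigsqcup_{k\ge0}W_k.
\]
Elements of $W$ are \emph{histories}, and a history is realizable if the concatenation of its blocks is. For $s\in W_k$, write $t(s)=t_{k+1}$. For $K\subseteq W$, write $K_s=\{u\in\Z^{t(s)}:su\in K\}$.

\begin{definition}[Trees of pseudo-cubes]
An \emph{infinite $\mathbf t$-tree} is a set $K$ of realizable histories that contains the empty history, is closed under initial segments, and is such that $K_s$ is a finite or perfect pseudo-cube for every $s\in K$. When $t_k=k$, we call it an \emph{infinite mixed tree}.
\end{definition}

No regularity is required of $K$. A mixed tree that uses only finite pseudo-cubes is a DSL tree in the sense of \cite{HMZ}. Every pseudo-cube of dimension one contains one with two elements, so for $t_k=1$ an infinite $\mathbf t$-tree exists exactly when an infinite Littlestone tree does. An infinite mixed tree yields an infinite Littlestone tree, by keeping two $\sim_1$-related children at each node and only the first example of each block.

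\begin{theorem}[Trichotomy for Polish label spaces]\label{thm:rates}
Let $\C$ be Borel-parameterized and nondegenerate. For Borel learners:
\begin{enumerate}[label=(\alph*)]
\item if $\C$ has no infinite Littlestone tree, its optimal rate is $e^{-n}$;
\item if $\C$ has an infinite Littlestone tree but no infinite mixed tree, its optimal rate is $1/n$;
\item if $\C$ has an infinite mixed tree, it requires arbitrarily slow rates.
\end{enumerate}
\end{theorem}

The upper bounds need a measurable strategy. The measurable determinacy theorem of \cite{BHMHY} allows the learner countably many moves, whereas a perfect pseudo-cube has uncountably many points. We use Corollary~\ref{cor:uniform} instead.

A \emph{strategy} is a Borel set $\sigma\subseteq W$ all of whose sections $\sigma_s$ are cube-free. It \emph{wins from $s$} if there is no infinite sequence of blocks $u^1,u^2,\ldots$ such that every history $su^1\cdots u^j$, $j\ge1$, is realizable and lies outside $\sigma$.

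\begin{proposition}[Borel strategies]\label{prop:strategy}
If $\C$ has no infinite $\mathbf t$-tree, some strategy wins from the empty history.
\end{proposition}

\begin{proof}
We use effective descriptive set theory relative to one real parameter, which we suppress. Choose it so that the spaces involved are recursively presented, the set of realizable histories is $\Sigma^1_1$, and cube-freeness is effectively $\Pi^1_1$ on $\Sigma^1_1$, uniformly in the dimension. For the last requirement, apply Corollary~\ref{cor:uniform} to a good universal analytic set in each dimension, and absorb codes for the resulting coanalytic sets into the parameter. We need three standard facts.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} \emph{Coding} \cite[Section 3.3]{HKL}. There are $\Pi^1_1$ sets $H\subseteq W\times\N$ and $B^+,B^-\subseteq W\times\N\times W$ with the following properties. For $(s,c)\in H$, the sections $B^+_{s,c}$ and $B^-_{s,c}$ are complementary. As $c$ ranges over the codes with $(s,c)\in H$, the sets $B^+_{s,c}$ are exactly the $\Delta^1_1(s)$ subsets of $W$.
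\item\label{E2} \emph{Selection} \cite[4B.5]{Moschovakis}. A $\Pi^1_1(s)$ relation with values in $\N$ that is total on a $\Delta^1_1(s)$ set has a $\Delta^1_1(s)$ selector on that set.
\item\label{E3} \emph{Effective reflection} \cite[Section 1]{HMS}. For a property that is effectively $\Pi^1_1$ on $\Sigma^1_1$, every $\Sigma^1_1(s)$ set with the property lies in a $\Delta^1_1(s)$ set with the property.
\end{enumerate}

Let $\mathrm{Win}(s,c)$ assert that $(s,c)\in H$ and that $B^+_{s,c}$ is a strategy winning from $s$. This relation is $\Pi^1_1$. Indeed, being a strategy means that every section of the $\Sigma^1_1$ set $W\setminus B^-_{s,c}$ is cube-free. Winning denies the existence of a sequence whose histories satisfy two $\Sigma^1_1$ conditions, namely being realizable and lying outside $B^+_{s,c}$. Consequently
\[
K=\{s\in W:\text{no }c\in\N\text{ satisfies }\mathrm{Win}(s,c)\}
\]
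is $\Sigma^1_1$. Every member of $K$ is realizable, since the empty strategy wins from an unrealizable history.

We claim that $K_s$ contains a pseudo-cube for every $s\in K$. Suppose not. By \ref{E3}, $K_s$ lies in a cube-free $\Delta^1_1(s)$ set $N$. By \ref{E2}, there is a $\Delta^1_1(s)$ function $c$ on the complement of $N$ with $\mathrm{Win}(su,c(u))$ for all $u\notin N$. Define
\[
\sigma=\{su:u\in N\}\ \cup\ \{r\in W: r\text{ properly extends some }su\text{ with }u\notin N,\text{ and }r\in B^+_{su,c(u)}\}.
\]
In the second set, $u$ is determined by $r$. Using $B^+$ for membership and $B^-$ for nonmembership shows that $\sigma$ is $\Delta^1_1(s)$. Each section of $\sigma$ is empty, equal to $N$, or a section of a strategy, so $\sigma$ is a strategy. A realizable sequence that stays outside $\sigma$ after $s$ must begin with some $u\notin N$ and then stay outside $B^+_{su,c(u)}$. It cannot be infinite. Hence $\sigma$ wins from $s$, and \ref{E1} contradicts $s\in K$.

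If the empty history belonged to $K$, choosing a pseudo-cube inside $K_s$ at each node would produce an infinite $\mathbf t$-tree. So it does not, and a winning strategy exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Upper bounds.} Take $t_k=1$ in case (a) and $t_k=k$ in case (b). Let $\sigma$ be given by Proposition~\ref{prop:strategy}.

For a history $s$, let $\V^s$ consist of the functional samples in which every ordered subsample of length $t(s)$, taken at distinct positions, lies in $\sigma_s$. This is a sample family, and both of its dimensions are at most $t(s)-1$. Theorem~\ref{thm:bridge} gives a symmetric learner $A_s$ with at most $2(t(s)-1)$ leave-one-out errors on $\V^s$.

These learners can be chosen jointly Borel in $s$. For each $k$, apply Theorem~\ref{thm:bridge} on the instance space $W_k\times\X$, to the family of samples $(((s,x_i),y_i))_i$ with a common $s$ and $((x_i,y_i))_i\in\V^s$. A pseudo-cube has a fixed instance tuple and so involves a single $s$. The same dimension bounds therefore apply to this family.

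Fix a realizable $P$, and put $v(s)=1-P^{t(s)}(\sigma_s)$. Call $s$ \emph{good} if $v(s)=0$. For a good $s$, almost every sample lies in $\V^s$, and \eqref{eq:loo} gives
\begin{equation}\label{eq:good}
\E_{S\sim P^m}\er_P(A_s(S))\le\frac{2(t(s)-1)}{m+1}.
\end{equation}

A stream of examples produces histories as follows. Start from the empty history. At history $s$, read a fresh block $u$ of length $t(s)$, and replace $s$ by $su$ if $u\notin\sigma_s$. Let $s_j$ be the history reached after $j$ examples, ignoring an incomplete block. Almost surely all these histories are realizable, so there are only finitely many replacements. A history that is not good is almost surely replaced eventually. Hence $\Pr[s_j\text{ is good}]\to1$.

We now aggregate over batches, as in \cite{BHMHY}. Given $n\ge3$ examples, take three disjoint parts of size $m=\lfloor n/3\rfloor$. For each $j\in[m]$, cut the first part into $\lfloor m/j\rfloor$ batches of size $j$ and compute a history from each batch. A history $s$ \emph{passes} if all $\lfloor m/t(s)\rfloor$ consecutive blocks of length $t(s)$ in the second part lie in $\sigma_s$. Let $\widehat j$ be the least $j$ for which at least $7/8$ of the histories pass, with $\widehat j=1$ if there is none. For each history $s$ obtained at batch size $\widehat j$, train $A_s$ on the third part. Output the plurality vote. This learner is Borel and does not depend on $P$.

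Choose $j_*$ with $\Pr[s_{j_*}\text{ is good}]\ge15/16$, and put $\tau=t_{j_*+1}$. Then $t(s_j)\le\tau$ for all $j\le j_*$. Choose $\eta>0$ such that $\Pr[0<v(s_j)<\eta]\le1/16$ for all $j\le j_*$. Outside an event of probability at most $Ce^{-cn}$, determined by the first two parts, the following hold:
\begin{itemize}
\item at least $7/8$ of the histories at batch size $j_*$ are good and pass;
\item for each $j\le j_*$, at most $1/8$ of the histories have $0<v(s)<\eta$;
\item for each $j\le j_*$, no history with $v(s)\ge\eta$ passes.
\end{itemize}
The first two statements follow from Hoeffding's inequality, since good histories pass almost surely. The third fails with probability at most $j_*m(1-\eta)^{\lfloor m/\tau\rfloor}$.

When all three hold, $\widehat j\le j_*$ and at least $3/4$ of the voters have good histories. If the vote is wrong, at least half of the voters are wrong, so at least a quarter are both good and wrong. By \eqref{eq:good} and the independence of the third part, the expected error is at most
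\[
Ce^{-cn}+\frac{8(\tau-1)}{m+1}.
\]
In case (a), $\tau=1$ and the bound is exponential. In case (b), it is $O(1/n)$.

\emph{Lower bounds.} Fix a Borel learner. For (a), take two concepts that agree at $x$ and differ at $x'$, and give each point mass $1/2$. For every $n$, one of the two targets forces expected error at least $2^{-n-2}$. One target does so for infinitely many $n$.

For (b), give mass $2^{-k}$ to the $k$th example along a branch of the Littlestone tree, where the branch is chosen recursively. For $k\ge2$, a sample of size $n_k=2^{k-2}$ misses all levels from $k$ onward with probability at least $1/2$. Conditionally on this event, its law depends only on the earlier choices. Choose the child at level $k$ whose label is predicted with conditional probability at most $1/2$. The expected error at size $n_k$ is then at least $2^{-k}/4=1/(16n_k)$. The resulting distribution is realizable, because every finite part of the branch is.

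For (c), let $R(n)\to0$. Put $r_0=1$, and choose increasing sequences $n_j$ and $k_j$, and numbers $r_j$, such that
\[
R(n_j)\le r_{j-1}/8,\qquad k_j\ge4n_j,\qquad r_j=\min\{r_{j-1}/2,\ 1/(4n_j)\}.
\]
Spread the mass $a_j=r_{j-1}-r_j$ uniformly over the $k_j$ positions of the $k_j$th block along a branch of the mixed tree. These masses sum to $1$, and every branch gives a realizable distribution.

Again choose the branch recursively, making arbitrary choices at blocks of mass zero. Consider block $k_j$ and a position $i$ in it. A sample of size $n_j$ misses this position and all later blocks with probability at least $1-n_j(a_j/k_j+r_j)\ge1/2$. Choose $i$ uniformly, and choose the training positions conditionally on this event. As the earlier blocks are fixed, the prediction at position $i$ defines a random Borel graph in $\Z^{k_j}$ with finitely many values. Choose the child supplied by Lemma~\ref{lem:guess}(b). Whatever the later choices, the expected error at size $n_j$ is at least
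\[
a_j/4\ \ge\ r_{j-1}/8\ \ge\ R(n_j).\qedhere
\]
\end{proof}

For countable $\Y$ there are no perfect pseudo-cubes. Theorem~\ref{thm:rates} then recovers the rates of \cite{HMZ,Pabbaraju}, with Borel learners in place of universally measurable ones. In general, mixed trees cannot be replaced by DSL trees. The class of Theorem~\ref{thm:separation} has no infinite DSL tree, yet on some target every Borel learner errs on all the unseen mass, whose expectation can decay arbitrarily slowly.

\section{Discussion and open problems}

\paragraph{Other classes of learners.}
The lower bounds use measurability only through the Baire property in Lemma~\ref{lem:guess}(a). They therefore hold for learners measurable for the $\sigma$-algebra generated by the analytic sets, which is the regularity supplied by Jankov--von Neumann selection. They also hold for randomized Borel learners. Such a learner gives positive probability to only countably many labels at each input, so the set on which it guesses a hidden label with positive probability is thin by \ref{F2}.

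\paragraph{Relationship to null-measurability.}
The lower bounds that come from finite pseudo-cubes hold for all learners. Thus the absence of an infinite Littlestone tree also characterizes exponential rates for universally measurable learners. Likewise, when $\PD(\C)<\infty$, Borel and universally measurable PAC learnability coincide. Theorem~\ref{thm:separation} shows that ZFC, if consistent, cannot prove that they always coincide. The distinction between Borel and null-measurable events in \cite{Gupta} therefore has a counterpart for learners that can change which classes are learnable.

\begin{openproblem}[Universally measurable learners]
Characterize the Borel-parameterized classes of infinite perfect dimension that have a universally measurable PAC learner.
\end{openproblem}

\begin{openproblem}[Consistency]
Theorem~\ref{thm:rates}(c) rules out every rate but makes no assertion about convergence. Which classes in that case have a Borel learner whose expected error tends to zero under every realizable distribution?
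\end{openproblem}

\begin{openproblem}[Real-valued losses]
Our proof uses the fact that a prediction is correct for exactly one label. What characterizes Borel learnability in realizable regression under the absolute loss?
\end{openproblem}

\end{document}
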